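# Finding the Most Probable Bayesian Network under an Order-Modular Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an order-modular prior, the posterior probability of an edge in a Bayesian network on $n$ variables can be computed in about $2^n$ steps. We ask what it costs to find the most probable network under the same prior. Assuming the exponential time hypothesis, we show that the cost is super-exponential. No algorithm runs in time $2^{o(n\log\log n)}$, even if every variable has at most two parents. Without an in-degree bound, none runs in time $2^{o(n^2)}$, so exhaustive search is optimal up to the constant in the exponent. We also give an $O(4^n)$ algorithm that is exact for in-degree one and always comes within a factor $6^n$ of the largest posterior probability. Under the gap version of the hypothesis, no single-exponential algorithm achieves a factor $2^{o(n)}$.

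**Keywords:** dynamic programming, exponential time hypothesis, linear extensions, structure learning

## 1. Introduction

Many Bayesian methods for structure discovery place a joint prior on a directed acyclic graph (DAG) and a variable order consistent with it. Such *order-modular* priors underlie the sampler of Friedman and Koller (2003) and the exact algorithm of Koivisto and Sood (2004). Given the local scores, the latter computes the posterior probability of an edge in time $O(n2^n)$ for bounded in-degree.

Koivisto and Sood also find a most probable network in this time, but under a different prior. Summing out the order multiplies the score of each graph by its number of topological orders. In their Section 5 they note that this seems to make maximization harder, and they switch to a *graph-modular* prior, which omits the factor. Their two algorithms therefore describe two different posteriors.

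Later work has mostly treated the factor as a bias to be corrected or avoided (Eaton and Murphy, 2007; Ellis and Wong, 2008; Tian and He, 2009). He et al. (2016) sample graphs from the order-modular posterior. We know of no study of the complexity of finding its mode, and of no worst-case bound essentially better than exhaustive search.

Existing hardness results do not settle the matter. Maximizing the score alone is NP-hard (Chickering, 1996), and counting the orders of a given graph is #P-complete (Brightwell and Winkler, 1991). However, both tasks can be solved in $2^n n^{O(1)}$ steps (Silander and Myllymäki, 2006; for recent progress on counting, see Oka, 2026). Combining maximization with summation is known to make inference harder (Park and Darwiche, 2004), and some other ordering problems have super-exponential lower bounds (Kim and Gonçalves, 2013). Those problems let the input specify arbitrary interactions. Here the input only scores one parent set at a time, and all interaction passes through one fixed function, the number of orders.

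In this paper we show that the change of prior was necessary, given the exponential time hypothesis (ETH). There are three main results.

First, two parents per variable already rule out time $O(c^n)$ for every constant $c$, and even time $2^{o(n\log\log n)}$ (Theorem 14). With one parent, $O(4^n)$ operations suffice.

Second, without an in-degree bound the complexity is $2^{\Theta(n^2)}$ (Theorem 8). In particular, time proportional to the number of variable orders is not enough.

Third, $O(4^n)$ operations suffice to approximate the mode within a factor $6^n$ (Theorem 5), whereas ignoring the number of orders can lose a factor $n!/2$. Under Gap-ETH, the best factor attainable in single-exponential time is $2^{\Theta(n)}$ (Theorem 10).

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 shows how the number of orders can test bits for equality, and derives the lower bounds for unbounded in-degree and for approximation. Section 5 treats in-degree two. Section 6 discusses limitations.

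## 2. Preliminaries

We write a DAG on $V=\{1,\dots,n\}$ as $G=(G_1,\dots,G_n)$, where $G_i$ is the parent set of $i$. An order-modular prior gives a consistent pair $(\prec,G)$ a probability proportional to $\prod_i q_i(U_i)q_i'(G_i)$, where $U_i$ is the set of predecessors of $i$. We take each $q_i$ to be uniform, as in the experiments of Koivisto and Sood (2004).

For complete data $x$ and independent parameter priors, put $\beta_i(S)=q_i'(S)\,p(x_i\mid x_S)$. Let $e(G)$ be the number of orders consistent with $G$. Then

$$p(G\mid x)\;\propto\; W(G):=e(G)\prod_{i=1}^n\beta_i(G_i).$$

**Definition 1** *In the problem* ORDER-MAP, *the input lists the nonzero weights $\beta_i(S)$ as rational numbers, and the task is to find a DAG maximizing $W$. An instance has* in-degree $k$ *if every listed set has at most $k$ elements. An algorithm has* ratio $r$ *if its output $G$ always satisfies $W(G)\ge \max W/r$.*

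In our hard instances all weights are 0 or 1, and every choice of listed parent sets is acyclic. Such instances arise in the model by taking $q_i'$ uniform on the list of node $i$, with no data.

We count orders geometrically. Give every node $v$ a *time* $t(v)\in[0,1]$, and say that an edge *holds* if the parent is earlier than the child. Let $\mathcal O(G)$ be the set of time vectors at which all edges of $G$ hold. Every order contributes a simplex of volume $1/n!$, so

$$\operatorname{vol}\mathcal O(G)=e(G)/n!$$

(Stanley, 1986).

A *formula* will mean a CNF formula with at most three literals per clause and at most three occurrences per variable. Its *size* $N$ is the total number of occurrences. We use the standard hypotheses in the following forms.

- **ETH** implies that satisfiability of formulas cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001).
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017) implies that, for some $\delta_0,\mu>0$, no $O(2^{\delta_0N})$ algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least $\mu N$ clauses. The bound on occurrences comes from the linear-size reduction of Papadimitriou and Yannakakis (1991).

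All our reductions are deterministic and assume that $N$ is large. They pass through the following problem.

**Definition 2** *A* wiring *is a loopless multigraph whose vertices are called* switches *and whose edges are called* wires. *Each switch has a nonempty list of bit patterns for its wires. A* configuration *assigns a bit to each end of each wire. It is* admissible *if every switch receives a pattern on its list. A wire is* consistent *if its two bits agree. A* solution *is an admissible configuration in which all wires are consistent.*

## 3. Maximization over Series-Parallel Orders

The number of orders is easy to track when a graph is assembled in series and in parallel. A partial order is *series-parallel* if it has one element, or if it consists of two series-parallel orders on disjoint sets $A$ and $A'$, with either all of $A$ before all of $A'$ or no relations between them. In the first case the numbers of consistent total orders multiply. In the second there is a further factor $\binom{|A|+|A'|}{|A|}$.

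Put $\alpha_i(U)=\max_{S\subseteq U}\beta_i(S)$. For disjoint sets $U$ and $S\neq\emptyset$, define $g(U,\{i\})=\alpha_i(U)$ and, when $|S|\ge2$,

$$g(U,S)=\max_{\emptyset\ne A\subsetneq S}\; g(U,A)\cdot\max\Big\{g(U\cup A,S-A),\ \tbinom{|S|}{|A|}\,g(U,S-A)\Big\}.$$

**Proposition 3** *The value $g(U,S)$ is the maximum of $e(R)\prod_{i\in S}\alpha_i(U\cup R_i)$ over all series-parallel orders $R$ on $S$, where $R_i$ is the set of predecessors of $i$.*

**Proof** Use induction on $|S|$. The two terms in the recurrence correspond to the two ways of composing $R$ from orders on $A$ and $S-A$. ■

We next bound what is lost by this restriction. We use a result of Kahn and Kim (1995), in the form given by Cardinal et al. (2010, Lemmas 1 and 2). For every DAG $G$ there are open intervals $I_i\subseteq[0,1]$ such that $I_j$ lies to the left of $I_i$ whenever $j\in G_i$, and

$$\prod_i|I_i|\;\ge\;\exp(-n)\operatorname{vol}\mathcal O(G). \tag{1}$$

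Cardinal et al. show that rounding to a sequence of layers can lose a factor $(\log n)^{\Omega(n)}$. Rounding to nested intervals loses less.

**Proposition 4** *Every DAG $G$ is contained in a series-parallel order $R$ with $e(R)\ge6^{-n}e(G)$.*

**Proof** Draw $\theta$ uniformly from $[0,1)$. Call the intervals $\theta+(a2^{-r},(a+1)2^{-r})$, for integers $a$ and $r\ge0$, *cells*. Let $J_i$ be a longest cell inside $I_i$.

Write $|I_i|=y2^{-r}$ with $1\le y<2$. Then $I_i$ contains a cell of length $2^{-r}$ with probability $y-1$, and it always contains one of length $2^{-r-1}$. Hence

$$\mathbb E\ln\frac{|I_i|}{|J_i|}\le\ln y+(2-y)\ln2\le\ln\frac4{\ln2}-1<\ln 6-1 .$$

By (1), some $\theta$ gives $\prod_i|J_i|\ge6^{-n}\operatorname{vol}\mathcal O(G)$.

Let $j$ precede $i$ in $R$ when $J_j$ lies to the left of $J_i$. Then $R$ contains $G$, and $\mathcal O(R)$ contains the box $\prod_iJ_i$. This proves the bound on $e(R)$.

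Any two cells are nested or disjoint. If one $J_i$ contains all the others, then $i$ is in parallel with the remaining elements. Otherwise the maximal cells split $R$ in series. By induction, $R$ is series-parallel. ■

**Theorem 5** ORDER-MAP *can be solved with ratio $6^n$ in $O(4^n)$ arithmetic operations. For in-degree one, the same algorithm is exact.*

**Proof** The functions $\alpha_i$ take $O(n^22^n)$ operations, and the recurrence examines at most $4^n$ triples $(U,A,S-A)$. Trace back an order $R$ attaining $g(\emptyset,V)$, and give each node its best parent set within $R_i$. The resulting graph has at least $e(R)$ orders, so its weight is at least $g(\emptyset,V)$.

Propositions 3 and 4, applied to an optimal graph, give $g(\emptyset,V)\ge6^{-n}\max W$. For in-degree one, an optimal graph is a rooted forest. Its ancestor order is already series-parallel, so nothing is lost. ■

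For comparison, let $\beta_i(\emptyset)=1$ for all $i$, and $\beta_i(\{i-1\})=1+1/(2n)$ for $i>1$. Maximizing the local weights alone returns a directed path, although the empty graph is at least $n!/2$ times as probable.

We also note that in-degree one is already NP-hard. Given an instance of exact cover by 3-sets, make every set a root, and let every element choose a set containing it as its parent. If set $j$ gets $d_j$ children, the volume is $\prod_j(1+d_j)^{-1}\le\prod_j4^{-d_j/3}$. The right side is constant, and equality holds precisely when every $d_j$ is 0 or 3.

## 4. Comparing Bits by Counting Orders

Suppose that two nodes must each take one of two interchangeable nodes as a parent. More orders remain if they take the same one, which gives a test for the equality of two bits. To test many more bits than there are nodes, we let many wires share the same pair.

Give each wire a *channel*, so that wires with the same channel have no common end. Let $B$ be a DAG containing a childless node for each switch, and two *twins* $a_c^0,a_c^1$ for each channel $c$. For each $c$, we require an automorphism of $B$ that exchanges these twins and fixes all other twins and all switches.

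For a configuration $\xi$, form $G(\xi)$ from $B$ by adding $a_c^y\to b$ whenever switch $b$ has bit $y$ on a wire with channel $c$. The lists of the wiring become lists of parent sets, each of weight one. The graphs of positive weight are then the $G(\xi)$ with $\xi$ admissible.

Fix a wire with ends $b,b'$ and twins $a^0,a^1$, and fix the bits on all other wires arbitrarily. Call the ends of the other wires of this channel *rivals*. Let $\Gamma$ be the set where all edges hold, except possibly the two belonging to our wire. Define the *signal* and the *noise* by

$$\sigma=\operatorname{vol}\{t\in\Gamma:\ t(a^0)<t(b),t(b')<t(a^1)<t(r)\text{ for every rival }r\},$$

$$\eta=\operatorname{vol}\{t\in\Gamma:\ a^0\text{ or }a^1\text{ is later than both a rival and one of }b,b'\}.$$

Here both $t(b)$ and $t(b')$ are required to lie between the twins. Let $v_{yy'}$ be the volume for the whole graph when $b$ and $b'$ have bits $y$ and $y'$.

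**Proposition 6** *We have $|v_{00}-v_{11}|\le\eta$ and $\min\{v_{00},v_{11}\}-\max\{v_{01},v_{10}\}\ge\sigma-\eta$.*

**Proof** Let $\Gamma_1$ be the part of $\Gamma$ where all rivals are later than both twins. There the edges from the twins to the rivals hold whatever their bits, so $\Gamma_1$ is invariant under the automorphism. Its contributions $w_{yy'}$ to $v_{yy'}$ thus satisfy $w_{00}=w_{11}$ and $w_{01}=w_{10}$.

Let $\chi_y$ and $\chi_y'$ indicate that $a^y$ is earlier than $b$ and $b'$, respectively. Then

$$2(w_{00}-w_{01})=\int_{\Gamma_1}(\chi_0-\chi_1)(\chi_0'-\chi_1')=2\sigma,$$

because the integrand is 1 when both switches lie between the twins and 0 otherwise.

The set defining $\eta$ contributes between $0$ and $\eta$ to each $v_{yy'}$. On the rest of $\Gamma-\Gamma_1$, both switches are later than both twins, so the four contributions are equal. ■

The proposition also holds for any constant multiple of volume. Below we normalize volume to a convenient probability measure.

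### 4.1 Unbounded In-Degree

Let $q=2^d$ be the least power of two with $q\ge4\sqrt N$. Distribute the variables of a formula evenly among $q$ *rows*. Say that two clauses conflict if they contain variables from a common row. A clause conflicts with at most $9\lceil N/q\rceil<q$ others, so greedy coloring distributes the clauses among $q$ conflict-free *columns*.

The rows and columns are the switches. Join a row to a column if some clause of the column contains a variable of the row. That clause is unique, and the bit on the wire states whether the variables of the row satisfy it. A row lists the patterns produced by assignments to its variables. A column lists the patterns that give each of its clauses at least one 1. This wiring has a solution exactly when the formula is satisfiable.

Index the rows, columns and channels by $\mathbb F_2^d$, and give the wire between row $i$ and column $j$ the channel $i+j$. Associate vectors in $\mathbb F_2^{d+2}$ with these objects:

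$$\text{row }i\mapsto(i,1,0),\qquad\text{column }j\mapsto(j,0,1),\qquad\text{channel }c\mapsto(c,1,1).$$

The vectors of the two ends of a wire and of its channel sum to zero. If either end is replaced by a rival, the three vectors are linearly independent.

Besides the $4q$ switches and twins, $B$ contains $\lambda$ pairs of nodes $y\to z$ for each $u\in\mathbb F_2^{d+2}$, where $\lambda$ is a constant. Make $y$ a parent of every switch whose vector $v$ has $\langle u,v\rangle=1$. Make $z$ a child of both twins of every channel whose vector $v$ has $\langle u,v\rangle=0$.

Normalize volume so that the pairs are independent and uniform on $\{t(y)<t(z)\}$, while the other times are independent and uniform.

**Proposition 7** *There are constants $\delta>0$ and $\rho_1>\rho_0>0$, independent of $q$ and $\lambda$, such that always*

$$\eta\le8q\,\rho_0^{\lambda q/2}\qquad\text{and}\qquad\sigma\ge\delta^{4q}\rho_1^{\lambda q/2}.$$

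**Proof** For a threshold $\tau$, the events $t(y)<\tau$ and $t(z)>\tau$ and their intersection have probabilities

$$Y=\tau(2-\tau),\qquad Z=1-\tau^2,\qquad X=2\tau(1-\tau).$$

Suppose that a twin has time $\tau$ and two specified switches are earlier. This forces the children $z$ of the twin above $\tau$, and the parents $y$ of the switches below $\tau$.

If the three vectors are independent, then of the $4\lambda q$ pairs, a fraction $3/8$ is constrained only at $y$, a fraction $1/8$ only at $z$, and a fraction $3/8$ at both. If the vectors sum to zero, the fractions are $1/2$, $1/4$ and $1/4$. The respective probabilities of these constraints are $\phi_0(\tau)^{\lambda q/2}$ and $\phi_1(\tau)^{\lambda q/2}$, where

$$\phi_0=Y^3ZX^3,\qquad\phi_1=Y^4Z^2X^2,\qquad\frac{\phi_1}{\phi_0}=1+\frac{\tau(1-\tau)}2 .$$

Let $\tau_*\in(0,1)$ maximize $\phi_0$, and put $\rho_0=\phi_0(\tau_*)$. There are at most $8q$ choices of a twin, an end and a rival, which proves the bound on $\eta$.

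For $\sigma$, place $b$ and $b'$ in $(\tau_*-\delta,\tau_*)$, and place $a^1$ in $(\tau_*,\tau_*+\delta)$. Place all other twins in $(0,\delta)$ and all other switches in $(1-\delta,1)$. This has probability $\delta^{4q}$. For small $\delta$ it meets every requirement that does not involve the pairs.

Given these times, the pairs satisfy their edges independently. As $\delta\to0$, their success probabilities tend uniformly to $Y$, $Z$ or $X$ at $\tau_*$, in the proportions defining $\phi_1$. Any $\rho_1$ strictly between $\rho_0$ and $\phi_1(\tau_*)$ therefore works for a sufficiently small $\delta$. ■

**Theorem 8** *Under ETH,* ORDER-MAP *cannot be solved in time $2^{o(n^2)}$.*

**Proof** Choose $\lambda$ so large that the lower bound on $\sigma$ exceeds $q^2$ times the upper bound on $\eta$. Suppose that a solution $\xi^*$ exists and that $\xi$ has an inconsistent wire. Change $\xi$ into $\xi^*$ one wire at a time, in at most $q^2$ steps. The intermediate configurations need not be admissible.

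By Proposition 6, each step loses at most its noise, and some step gains at least its signal minus its noise. Hence $e(G(\xi^*))>e(G(\xi))$.

The formula is therefore satisfiable exactly when an optimal graph encodes a solution. The instance has $n=O(\sqrt N)$ nodes and is built in time $2^{O(\sqrt N)}$. ■

Enumerating all DAGs and counting the orders of each takes time $2^{O(n^2)}$, so the bound is tight.

### 4.2 Approximate Maximization

The graphs just constructed have almost equal probabilities. We now make every consistent wire worth a constant factor. Let $D$ be a large constant, and put

$$L=\lceil\sqrt D\rceil,\qquad M=D^6,\qquad\Delta=D^7,\qquad p=D^{-9}.$$

Constants hidden by $O$ and $\Omega$ do not depend on $D$ unless indicated.

Group the variables into $\lceil N/\lfloor D/3\rfloor\rceil$ switches of at most $\lfloor D/3\rfloor$ variables each, and do the same for the clauses. Each occurrence is a wire carrying the value of its variable. The lists require the occurrences of each variable to agree and each clause to be satisfied. Add dummy wires, fixed to zero, until the bipartite multigraph is $D$-regular.

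There are at most $4N$ wires. A satisfiable formula gives a solution. If every assignment falsifies at least $\mu N$ clauses, every admissible configuration has at least $\mu N$ inconsistent wires.

Partition the wires into matchings of size at most $\Delta$. Each matching gets a *relay* node, which is a parent of both ends of all its wires. Thus every switch has $D$ relays, and the ends of a wire share at least one.

Partition the wires again into channels of size at most $\Delta$, so that ends of different wires in a channel share no relay. Each wire conflicts with $O_D(1)$ others, so greedy assignment gives at most $4N/\Delta+O_D(1)$ classes in both partitions.

Call the switches, relays and twins *terminals*. Put each on a private directed path:

- a switch is the last of $L$ nodes;
- a relay is the middle one of $2L+1$ nodes;
- a twin is the $M$th of $4M-1$ nodes.

This completes $B$, which has $n=O(N/\sqrt D)$ nodes for large $N$. Normalize volume so that the paths are independent sorted uniform samples. The normalized volume of a graph is then the probability that its edges between terminals hold.

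**Proposition 9** *There is an $H>0$, depending only on $D$, such that always*

$$\eta\le32\Delta H\Pr(\Gamma),\qquad\sigma\ge\exp(\Omega(\sqrt D))\,H\Pr(\Gamma),\qquad\tfrac12\Pr(\Gamma)\le v_{yy'}\le\Pr(\Gamma).$$

**Proof** We first describe the terminals. Put $\tau_\pm=1/4\pm D^{-2}$. By Hoeffding's inequality, a twin falls outside $(\tau_-,\tau_+)$ with probability $\exp(-\Omega(D^2))$. Let $\tau_1$ and $\tau_2$ be the times that it exceeds with probabilities $2p$ and $p$. Both lie in $(\tau_-,\tau_+)$. Since its density is at most $4M$, we have $\tau_2-\tau_1\ge p/(4M)$.

A switch has distribution function $\tau^L$. Let $F$ be that of a relay, whose density is proportional to $\tau^L(1-\tau)^L$. Rescaling the integral gives

$$F(\tau_-)\ge(\tau_-/\tau_+)^{L+1}F(\tau_+). \tag{2}$$

Also $F(\tau_+)=\exp(-\Theta(L))$. Define $H=\tau_+^{2L}F(\tau_+)^{2D}$, so that $H\ge\exp(-O(D^{3/2}))$.

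We next control the effect of conditioning. Call a twin *typical* if it is below $\tau_1$, a relay if it is below $3/4$, and a switch if it is above $3/4$. Edges between typical terminals hold. Each terminal is atypical with probability at most $2p$.

The last bound survives conditioning on any set of edges between terminals. Indeed, given the other terminals, these edges only bound a twin or relay from above, and a switch from below. Applying this to $a^0,a^1,b,b'$ proves the claim about $v_{yy'}$.

For a set $S$ of at most $3D$ terminals, obtain $\Gamma_S$ from $\Gamma$ by dropping the edges between terminals that touch $S$. The set $S$ and its neighboring terminals number at most $9D\Delta$. Given $\Gamma_S$, they are all typical with probability at least $1-18/D\ge1/2$. Hence

$$\Pr(\Gamma)\le\Pr(\Gamma_S)\le2\Pr(\Gamma). \tag{3}$$

Moreover, $\Gamma_S$ depends only on the terminals outside $S$, which are independent of those in $S$.

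To bound the noise, let $S$ consist of a twin, an end of the wire, a rival, and the $2D$ distinct relays of these two switches. Suppose that the twin is later than both switches and their relay edges hold. Then either the twin exceeds $\tau_+$, or both switches and all $2D$ relays are below $\tau_+$. This has probability at most $\exp(-\Omega(D^2))+H\le2H$. There are at most $8\Delta$ choices of $S$, so (3) gives the bound on $\eta$.

To bound the signal, let $S$ consist of $a^0,a^1,b,b'$ and the at most $2D-1$ relays of $b$ and $b'$. Require that the relays lie below $\tau_-$, that $a^0$ lies below $\tau_1$, that both switches lie in $(\tau_1,\tau_2)$, and that $a^1$ lies in $(\tau_2,\tau_+)$. This has probability at least

$$F(\tau_-)^{2D-1}\cdot\frac12\cdot\Big(\frac{p\,\tau_-^L}{4M}\Big)^2\cdot\frac p2\;\ge\;D^{-O(1)}\frac H{F(\tau_+)}\;\ge\;\exp(\Omega(\sqrt D))H .$$

Here we used (2) and $(\tau_-/\tau_+)^{O(DL)}\ge1/2$. Independently, with probability at least $\Pr(\Gamma)/2$, the event $\Gamma_S$ holds and all outside neighbors of $S$ are typical. These neighbors include the rivals, so the two events together imply the event defining $\sigma$. ■

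**Theorem 10** *Under Gap-ETH, for every $c>1$ there are $k$ and $\varepsilon>0$ such that no $O(c^n)$ algorithm has ratio $(1+\varepsilon)^n$ for* ORDER-MAP *with in-degree $k$.*

**Proof** The construction has in-degree $k=2D+1$. Suppose that a solution $\xi^*$ exists and that $\xi$ has at least $\mu N$ inconsistent wires. Change $\xi$ into $\xi^*$ one wire at a time.

Apply Propositions 6 and 9 with the inequality $\ln v'-\ln v\ge(v'-v)/v'$. Every step decreases the log volume by at most $64\Delta H$. Every step at an inconsistent wire increases it by at least $\exp(\Omega(\sqrt D))H$. For large $D$, therefore,

$$\ln\frac{e(G(\xi^*))}{e(G(\xi))}\ge NH\big(\mu\exp(\Omega(\sqrt D))-256\Delta\big)\ge nH .$$

Take $\varepsilon$ with $\ln(1+\varepsilon)<H$. On a satisfiable formula, an algorithm with ratio $(1+\varepsilon)^n$ must return fewer than $\mu N$ inconsistent wires, so it solves the gap problem. Since $n=O(N/\sqrt D)$, we have $c^n\le2^{\delta_0N}$ once $D$ is large enough. ■

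## 5. Networks with Two Parents

With in-degree two, a switch cannot take a separate parent for every wire. However, choosing one parent among polynomially many conveys $\Theta(\log n)$ bits. We show that the number of orders can compare each of these bits with a bit of a different switch.

### 5.1 Routing the Formula

We first make the wiring regular enough for many switches to share their candidate parents. The use of routing in ETH lower bounds follows Marx (2010), and the use of Beneš networks for this purpose follows Curticapean et al. (2024).

**Proposition 11** *From a formula of size $N$, one can build in polynomial time a wiring with $s=\Theta(N/\log\log N)$ switches that has a solution exactly when the formula is satisfiable. It comes with $h=O(s/\log N)$* hubs *and a* label *for each wire. Writing $\Lambda(b)$ for the set of labels at switch $b$, the following hold.*

**(R1)** *Every switch belongs to two hubs, and the ends of a wire share a hub. Any three switches together belong to at least four hubs.*

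**(R2)** *The wires at a switch have distinct labels, and $2\le|\Lambda(b)|\le\frac12\log_2N$. Only $(\log N)^{O(1)}$ different sets $\Lambda(b)$ occur.*

**(R3)** *If two switches share a hub, then either they have no common label, or they are joined by exactly one wire and its label is their only common label.*

**Proof** Put $D_0=\frac15\log_2N$, $m=\lceil\log(4N)/\log D_0\rceil$ and $D=\lceil(4N)^{1/m}\rceil$. Then $D\sim D_0$ and $m=o(D)$, so $4N\le D^m=O(N)$. A *line in direction $j$* is a set of $D$ points of $\{1,\dots,D\}^m$ that differ only in coordinate $j$.

Place the occurrences of the formula at distinct points in two ways. In the input placement, the occurrences of each variable lie on one line in direction 1. In the output placement, those of each clause do. There is room because each line can host $\lfloor D/3\rfloor\ge D/4$ variables or clauses. Extend the map between the placements to a permutation of all points.

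Every such permutation is a product of $2m-1$ permutations that change only coordinates $1,2,\dots,m,\dots,2,1$, respectively (Beneš, 1965). To find them, join the direction-1 line of each point to that of its image. Split this regular bipartite multigraph into $D$ perfect matchings, use the index of the matching as the intermediate first coordinate, and recurse.

Insert an identity stage in direction 1 just after the middle stage. There are now $T=2m$ stages, with directions $p_1,\dots,p_T$. Put $p_0=p_{T+1}=3$. Any three consecutive directions are distinct.

The switches of stage $j$ are the lines in direction $p_j$. For $1\le j<T$ and each point $v$, a wire $(j,v)$ joins the switches through $v$ in stages $j$ and $j+1$. The lists require each switch to pass on its bits according to the permutation of its stage. In the first stage, the incoming bits are chosen freely subject to agreement within each variable. In the last stage, the outgoing bits must satisfy each clause.

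A solution thus exists exactly when the formula is satisfiable. Every list has at most $2^D$ patterns, and $s=TD^{m-1}=\Theta(N/\log\log N)$.

For $0\le j\le T$, the hubs of level $j$ are the planes with directions $p_j$ and $p_{j+1}$. Hence $h=(T+1)D^{m-2}$. A switch of stage $j$ belongs to the hubs of levels $j-1$ and $j$ that contain it. Two such planes meet in at most one line. The switches are therefore the edges of a simple bipartite graph on the hubs, which gives (R1).

Label the wire $(j,v)$ by $(j,v_{p_{j-1}},v_{p_j},v_{p_{j+1}},v_{p_{j+2}})$. A switch has $D$ or $2D$ distinct labels. Its label set is determined by its stage and at most four fixed coordinates, which gives (R2).

Finally, take two switches in a common hub. If both are in stage $j$, they differ in coordinate $p_{j-1}$ or $p_{j+1}$. All their labels record both coordinates, so they share none. If they are in stages $j$ and $j+1$, their lines cross at one point. A common label must begin with $j$, and such labels distinguish the points of the plane. This gives (R3). ■

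### 5.2 Constructing the Network

The base graph $B$ has two parts, with no edges between them.

The first part supplies the candidate parents. It has twins $a_\ell^0,a_\ell^1$ for each label $\ell$. For each set $\Lambda=\{\ell_1,\dots,\ell_r\}$ that occurs as some $\Lambda(b)$, it has a *menu*, built as follows.

- For each binary word $w$ of length $i$, with $1\le i\le r$, there is a node $u_w$. Its parents are $a_{\ell_i}^{w_i}$ and, if $i>1$, the node $u_{w_1\cdots w_{i-1}}$. The nodes with $i=r$ are the *items* of the menu.
- For each word $w$ of length less than $r$, including the empty word, there is a node $u'_w$ with parents $u'_{w0}$ and $u'_{w1}$. For words of length $r$, we read $u'_w$ as $u_w$.

A binary tree directed toward its root merges the final nodes of all menus into one node $z$. By (R2), we have used at most $N^{1/2+o(1)}$ nodes so far. Give $z$ a further $M$ childless children, with $M$ chosen below.

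The second part contains the switches. Let $L$ be the least power of two with $L\ge\log_2h$, and let $Q=2^{24}$. Give each hub a word of length $L$ over $Q$ symbols, so that any two words agree in at most $L/12$ positions. The greedy Gilbert–Varshamov construction does this in polynomial time: each chosen word excludes at most $2^LQ^{11L/12}$ words, so at least $2^L\ge h$ can be chosen.

Put $K=\lceil\lambda s/L\rceil$ and $M=KL$, where $\lambda$ is a large constant. Create a directed path of $K$ nodes for each of the $QL$ pairs of a position and a symbol. The word of a hub selects $L$ paths. A private complete binary tree merges their last nodes into a node representing the hub. For each switch $b$, create an edge $b^-\to b$ and make its two hub nodes the parents of $b^-$.

For a configuration $\xi$, form $G(\xi)$ by giving each switch $b$ one more parent: the item that spells its bits in the menu of $\Lambda(b)$. These graphs are acyclic and have in-degree at most two. As before, the admissible configurations define an instance with weights 0 and 1. Since $hL=O(s)$, it has $n=\Theta(s)$ nodes and is built in polynomial time.

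Normalize volume so that the $QL$ paths are independent sorted uniform samples, while all other times are independent and uniform. Let $E_b$ be the event that all edges of $B$ hold but $b$ is earlier than its chosen item. Then

$$\Pr(\mathcal O(G(\xi)))=\Pr(\mathcal O(B))-\Pr\Big(\bigcup_bE_b\Big). \tag{4}$$

### 5.3 Counting the Orders

We expand (4) by inclusion and exclusion. An early switch forces the paths of its hubs to be early too, so terms involving many hubs are small.

**Proposition 12** *If some switches together belong to at least four hubs, the intersection of their events $E_b$ has probability at most $0.093^M$.*

**Proof** Four hubs select at least $4L-6L/12=3.5L$ paths. On the intersection, all these paths are earlier than $z$, while the $M$ children of $z$ are later. Given $t(z)=\tau$, this has probability at most $(\tau^{3.5}(1-\tau))^M$. The base is largest at $\tau=7/9$, where it is below $0.093$. ■

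Symmetry controls the other terms. For each label $\ell$, exchange its twins and flip the corresponding bit in all words of all menus that contain $\ell$. This is an automorphism of $B$ that fixes the second part. It follows that $\Pr(E_b)$ does not depend on $\xi$. Neither does $\Pr(E_b\cap E_{b'})$ when $b$ and $b'$ have no common label.

**Proposition 13** *Let $b$ and $b'$ be joined by a wire. Then $\Pr(E_b\cap E_{b'})$ depends on $\xi$ only through whether this wire is consistent. For sufficiently large $\lambda$, it is larger by at least $0.094^M$ when the wire is consistent.*

**Proof** By (R1) and (R3), the label $\ell$ of the wire is the only common label of $b$ and $b'$. By (R2), their menus are therefore different. The automorphisms let us set all their other bits to zero, and also flip their two bits at $\ell$ together. This proves the first claim.

In either menu, let *item $y$* be the one with bit $y$ at $\ell$ and zeros elsewhere. Condition on $\mathcal O(B)$ and on all times outside the two menus. The menus are then independent. Let $f_y$ be the conditional probability that item $y$ in the menu of $b$ is later than $b$, and define $f_y'$ likewise for $b'$. The difference we must bound is

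$$\gamma=\frac12\int_{\mathcal O(B)}(f_1-f_0)(f_1'-f_0')\,d\Pr . \tag{5}$$

We first show that the integrand is nonnegative. By symmetry, assume $t(a_\ell^0)<t(a_\ell^1)$. Let $\ell$ be the $i$th label in the menu of $b$, and let $X_y$ consist of the nodes of that menu whose words begin with $0^{i-1}y$. Condition further on all times outside $X_0\cup X_1$.

There are no edges between $X_0$ and $X_1$. They are isomorphic and have the same outside neighbors, except that the first node of $X_y$ has parent $a_\ell^y$. Thus the law of $X_1$ is that of $X_0$ conditioned on an increasing event, namely that its first node is later than $a_\ell^1$.

The law of $X_0$ is uniform on a set closed under coordinatewise minimum and maximum. The continuous FKG inequality states that increasing events are nonnegatively correlated under any such law (Karlin and Rinott, 1980; for its use with orders, see Shepp, 1982). Hence $f_1\ge f_0$. The same argument gives $f_1'\ge f_0'$.

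We may now restrict (5) to the region where $a_\ell^1$ is later than both switches. There $f_1=f_1'=1$. Consequently $2\gamma\ge\Pr(A)$, where $A$ is the event that all edges of $B$ hold and each of $b,b'$ lies after its item 0 and before $a_\ell^1$.

To bound $\Pr(A)$, fix $\delta>0$ with $(1-\delta)^Q\ge0.99$. The following three independent events together imply $A$.

1. The at most $3L$ paths selected by the hubs of $b$ and $b'$ lie below $0.74$. The other paths lie below $1-\delta$, and the children of $z$ lie above $0.76$. This has probability at least $(0.74^3\cdot0.99\cdot0.24)^M\ge0.095^M$.

2. The following groups lie in $(0.74,0.76)$, one after another, each in a fixed topological order. First come the two items 0 and their ancestors. Next come $b$, $b'$ and their ancestors outside the paths. Last comes the rest of the first part, excluding the children of $z$; this group contains $a_\ell^1$. At most $N^{1/2+o(1)}$ nodes are involved, so the probability is $\exp(-o(s))$.

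3. The remaining nodes of the second part lie in consecutive subintervals of $(1-\delta,1)$. Tree nodes of height $r=1,2,\dots$ use an interval of length $\delta2^{-r}/3$. These are followed by an interval of length $\delta/3$ for the parents of the switches, and another for the switches. There are at most $hL2^{-r}$ tree nodes of height $r$, so the probability is at least $\exp(-O(hL+s))=\exp(-O(s))$.

Hence $\gamma\ge\exp(-Cs)\,0.095^M$ for a constant $C$ independent of $\lambda$. Since $M\ge\lambda s$, a large $\lambda$ gives $\gamma\ge0.094^M$. ■

Combining the two estimates gives the lower bound.

**Theorem 14** *Under ETH,* ORDER-MAP *with in-degree two cannot be solved in time $2^{o(n\log\log n)}$, even when all weights are 0 or 1.*

**Proof** Expand the union in (4) through the terms for pairs. By the Bonferroni inequalities, the error is at most the sum over triples. By (R1), Proposition 12 applies to every triple and to every pair that shares no hub.

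The terms for single switches are constant. By (R3), so are the terms for pairs that share a hub but no wire. Proposition 13 covers the remaining pairs, which enter (4) with a positive sign. Thus

$$\Big|\Pr(\mathcal O(G(\xi)))-C_0-\sum_{\omega\text{ consistent in }\xi}\gamma_\omega\Big|\le s^3\,0.093^M,$$

where $\omega$ ranges over wires, and $C_0$ and $\gamma_\omega\ge0.094^M$ do not depend on $\xi$.

For large $N$, every $\gamma_\omega$ exceeds twice the error. If the wiring has a solution, every optimal graph therefore encodes one. Since $n\log\log n=\Theta(N)$, an algorithm with the stated running time would decide satisfiability in time $2^{o(N)}$. ■

## 6. Concluding Remarks

An order-modular prior allows edge probabilities to be computed in single-exponential time. We have shown that, under ETH, it does not allow the same for the most probable network once two parents are permitted. An additive error of $\ln6$ per variable in the log posterior can still be guaranteed in single-exponential time.

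These are worst-case results for algorithms that accept arbitrary local weights, as that of Koivisto and Sood (2004) does. We have not proved them for one fixed score, such as BDeu with a uniform parent prior, and the constants in the reductions are large. Hard instances must also have diffuse posteriors. A mode of probability $\pi$ is likely to appear among $O(1/\pi)$ posterior samples (He et al., 2016), and each sample can be evaluated in $O(n2^n)$ operations.

Two questions remain open. For in-degree two, exhaustive search takes time $2^{O(n\log n)}$, and our bound falls short of this because of the cost of routing. Also, the in-degree in Theorem 10 grows with $c$. We do not know whether in-degree two admits ratio $2^{o(n)}$ in single-exponential time.
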